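\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\circled}[1]{\textcircled{\scriptsize #1}}

\title{Gradient Confinement in Transformers \\ from a Single Input Vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Gradient Confinement theorem of Musat, Pimentel,
Zucchet and Hofmann, by which an attention-only transformer trained on a
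block-list task has a low-dimensional invariant manifold. One use of the chain
rule removes the network from the problem, for every depth and number of heads.
What remains is a matrix that commutes with the symmetries of the data, and we
identify it from its value on a single vector. We also make two hypotheses of the
theorem precise. Token embeddings are orthogonal before they are centered, and
rare embeddings are drawn from a law that shares the symmetry of the common ones.
The original proof uses the latter condition implicitly, and we show that the
theorem fails without it.
\end{abstract}

\section{Introduction}

Transformers solve many in-context tasks with small, recognizable circuits
\cite{elhage,olsson}, and a growing literature asks how gradient descent arrives
at them. Several analyses train one component at a time \cite{bietti,nichani}.
Building on a two-layer result \cite{musat25}, Musat et al.\ \cite{musat26}
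instead train all attention layers together. Their main theorem states that the
population gradient is tangent to an explicit subspace of the weights, the
\textbf{Invariant Manifold of Inductive Reasoning (IMIR)}. In this work, we ask
how little is needed to prove it.

The underlying principle is classical: at a symmetric point, an invariant function
has a symmetric gradient \cite{palais}. It has been applied to permutations of
neurons \cite{simsek,zhao} and to training on augmented data \cite{nordenfors}.
However, the principle does not say which symmetries a transformer has, or whether
they determine the IMIR. The only proof we know \cite[Appendix~A.3]{musat26} has
six steps, and its effort goes to three places.
\circled{1}~\textbf{Propagation:} a transformation of the residual stream is built
for each layer and followed through the forward and backward passes, first for one
head and then for several.
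\circled{2}~\textbf{Classification:} the token, position and mixed blocks of the
gradient are each determined by a separate matrix argument.
\circled{3}~\textbf{Opposite frequencies:} the symmetries used there leave too
many positional matrices, and the surplus is excluded by going back to the formula
for the gradient.

Our contribution is a \textbf{single-vector proof} that avoids all three. We
differentiate the loss as an unspecified function of bilinear forms in the inputs
(addressing~\circled{1}). We then evaluate each matrix that arises on one input
vector, so that no matrices need to be classified (addressing~\circled{2}).
Finally, we observe that the data have one more symmetry, a conjugate swap of
frequencies, with which symmetry alone determines the IMIR
(addressing~\circled{3}).

Several ingredients come from earlier work. The plan of averaging over data
symmetries, and all our symmetries except the conjugate swap, are from
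\cite{musat25,musat26}. The expansion over paths is due to Elhage et al.\
\cite{elhage}. That deep attention is a function of bilinear forms in its inputs
is the basis of attention-indexed models \cite{boncoraglio,xu}. Recovering an
equivariant map from one vector whose orbit spans is a standard device in
representation theory, familiar from Frobenius reciprocity \cite{serre}. We prove
everything that we use from these sources.

Section~\ref{sec:tasks} describes the data. Section~\ref{sec:theory} states the
theorem, whose complete proof is Appendix~\ref{app:proof}.
Section~\ref{sec:rare} shows why the hypothesis on rare tokens must be read as we
read it.

\section{Block-List Tasks and Their Symmetries}
\label{sec:tasks}

We recall the data model of \cite{musat26} in Section~\ref{sec:class} and list its
symmetries in Section~\ref{sec:sym}.

\subsection{Tasks and Embeddings}
\label{sec:class}

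A sample of a \textbf{block-list task} consists of $N$ tokens, grouped into blocks
of length at most $k$, and a target token.\footnote{If the number or lengths of
the blocks are random, we condition on them throughout.} Associative recall,
multi-hop induction and in-context $n$-grams all have this form. The finite
vocabulary $\mc V$ is divided into \textbf{common tokens} $\mc V^c$, which come in
disjoint associated pairs $\{x,x'\}$, and \textbf{rare tokens} $\mc V^r$.

\paragraph{Tokens.}
The embeddings $\mb e_x\in\R^d$ of common tokens are fixed, sum to zero, and span
a space $\U^{(t)}$. Those of rare tokens are drawn afresh from $\U^{(t)}$ for each
sample.

\paragraph{Positions.}
Sinusoidal embeddings \cite{vaswani} occupy a space $\U^{(p)}\perp\U^{(t)}$ with
one plane for each of the frequencies
$\omega_1,\dots,\omega_m\in(2\pi/k)\mathbb Z$. We identify $\U^{(p)}$ with $\C^m$,
taking cosines as real parts and sines as imaginary parts. This is only notation:
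all spans, matrices and transposes are real. Position $t$ of block $b$ has the
embedding
\begin{equation}
\label{eq:pos}
\big(\zeta_j^{-t}\,e^{\mathrm i\phi_{j,b}}\big)_{j\in[m]},
\qquad \zeta_j=e^{-\mathrm i\omega_j},\qquad \zeta_j^k=1,
\end{equation}
where the $\phi_{j,b}$ are random offsets. We write
$\U=\U^{(t)}\oplus\U^{(p)}$.

\paragraph{Samples.}
Each column of the input $\mb X\in\R^{d\times N}$ is a token embedding plus a
position embedding. The matrix $\mb Y\in\R^{d\times|\mc V|}$ lists the embeddings
of the whole vocabulary, with the target first and the others in uniformly random
order. That order does not affect the loss.

\subsection{Three Kinds of Symmetry}
\label{sec:sym}

A \textbf{symmetry} is any of the following orthogonal maps of $\U^{(t)}$ or
$\U^{(p)}$, extended to $\R^d$ by the identity on the orthogonal complement.
\begin{enumerate}
\item A \textbf{relabeling} $\mb Q_\pi$ sends $\mb e_x$ to $\mb e_{\pi(x)}$ for
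$x\in\mc V^c$, where $\pi$ is a permutation of $\mc V^c$ that takes pairs to
pairs.
\item A \textbf{rotation} multiplies each coordinate of $\C^m$ by its own complex
number of modulus one.
\item A \textbf{swap} acts on two coordinates of $\C^m$. It is either
$(z_j,z_l)\mapsto(z_l,z_j)$, where $\zeta_j=\zeta_l$, or the \emph{conjugate swap}
$(z_j,z_l)\mapsto(\bar z_l,\bar z_j)$, where $\zeta_j=\bar\zeta_l$. We allow
$j=l$, in which case the conjugate swap is $z_j\mapsto\bar z_j$.
\end{enumerate}

\section{Gradient Confinement from a Single Vector}
\label{sec:theory}

We describe the model in Section~\ref{sec:arch} and the IMIR in
Section~\ref{sec:bases}, both following \cite{musat26}. Section~\ref{sec:main}
gives the theorem with a sketch of its proof, and Section~\ref{sec:compare}
compares the two arguments.

\subsection{Transformer Architecture}
\label{sec:arch}

The model has $L$ attention layers with $H$ heads each. Head $(\ell,h)$ has a
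learnable key--query matrix $\mb W^{(\ell,h)}$ and a fixed output--value matrix
$\mb V^{(\ell,h)}$, both $d\times d$. Starting from $\mb H^{(0)}=\mb X$, it
computes
\begin{equation}
\label{eq:model}
\mb H^{(\ell)}=\mb H^{(\ell-1)}
+\sum_{h=1}^H\mb V^{(\ell,h)}\mb H^{(\ell-1)}\mb A^{(\ell,h)},
\qquad
\mb A^{(\ell,h)}
=\sigma\big(\mb H^{(\ell-1)\top}\mb W^{(\ell,h)}\mb H^{(\ell-1)}\big),
\end{equation}
where $\sigma$ is the causally masked softmax of each column. The logits are the
last column of $\mb Y^\top\bar{\mb W}\mb H^{(L)}$, with
$\bar{\mb W}\in\R^{d\times d}$ learnable. The loss $\mc L$ is their cross-entropy,
the first entry being the correct one. We write $\mb W$ for the tuple of learnable
matrices.

\subsection{Selection Matrices and Paths}
\label{sec:bases}

Let $\mb I^{(t)}$ and $\mb I^{(p)}$ be the orthogonal projections onto $\U^{(t)}$
and $\U^{(p)}$. The matrix $\mb C$ acts on $\U^{(t)}$ by
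$\mb C\mb e_x=\mb e_{x'}$, and $\mb M=\diag(\zeta_1,\dots,\zeta_m)$ acts on
$\U^{(p)}$ by moving each position one step back. Each vanishes on the orthogonal
complement of its space. The \textbf{selection matrices} and their span are
\[
\mc T=\{\mb I^{(t)},\mb C\},\qquad
\mc P=\{\mb I^{(p)},\mb M,\dots,\mb M^{k-1}\},\qquad
\mc A=\spn(\mc T\cup\mc P).
\]

A \textbf{path} of length $\ell$ is a sequence
$\alpha=(h_1,\dots,h_\ell)\in\{0,\dots,H\}^\ell$, where $0$ stands for the
residual connection. We set $\mb V^{(\ell,0)}=\mb I$ and
$\mb V_\alpha=\mb V^{(\ell,h_\ell)}\cdots\mb V^{(1,h_1)}$. The IMIR is the linear
space $\mc S$ of all weights of the form\footnote{The main text of \cite{musat26}
has the pseudo-inverse $\mb V_\beta^+$ in place of $\mb V_\beta^\top$. The space
is the same. Assumption~\ref{asm:values} gives
$\mb V_\beta^\top\mb V_\beta\mb u=\mb u$ for $\mb u\in\U$, so
$\mb B\mb V_\beta^+=\mb B\mb V_\beta^\top\mb V_\beta\mb V_\beta^+
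=\mb B\mb V_\beta^\top$ for $\mb B\in\mc A$.}
\begin{equation}
\label{eq:imir}
\mb W^{(\ell,h)}=\sum_{|\alpha|=|\beta|=\ell-1}
\mb V_\alpha\mb B^{(\ell,h)}_{\alpha\beta}\mb V_\beta^\top,
\qquad
\bar{\mb W}=\sum_{|\beta|=L}\bar{\mb B}_\beta\mb V_\beta^\top,
\qquad
\mb B^{(\ell,h)}_{\alpha\beta}\in\mc A,\quad \bar{\mb B}_\beta\in\spn\mc T .
\end{equation}

\subsection{The Confinement Theorem}
\label{sec:main}

We use the six assumptions of \cite{musat26}, stated formally in
Appendix~\ref{app:assumptions}. Three concern the \emph{data}: (i)~associated
pairs are interchangeable; (ii)~offsets are independent and uniform; and
(iii)~rare embeddings are resampled from a law that relabelings preserve. Three
concern the \emph{model}: (iv)~common embeddings are orthogonal vectors of equal
norm with their mean subtracted; (v)~keys and queries are merged; and (vi)~heads
write isometrically into fresh orthogonal subspaces. Our wording of (iii) and (iv)
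differs from the printed one, for reasons given after each formal statement.

\begin{theorem}[Gradient Confinement {\cite[Theorem~1]{musat26}}]
\label{thm:main}
Under Assumptions~\ref{asm:tokens}--\ref{asm:values}, for any depth $L$, number of
heads $H$ and block size $k$,
\[
\mb W\in\mc S\quad\Longrightarrow\quad
\E\big[\nabla_{\mb W}\mc L(\mb W)\big]\in\mc S .
\]
\end{theorem}

\begin{proof}[Proof sketch]
The weights enter the loss only through bilinear forms in $\mb X$ and $\mb Y$. By
the chain rule, the expected gradient therefore has the shape \eqref{eq:imir},
with coefficients such as $\mb G=\E[\mb X\mb K\mb X^\top]$, where $\mb K$ is a
function of those forms. On $\mc S$, a symmetry changes neither the forms nor the
law of the data, so it commutes with $\mb G$. Now let $\mb v$ be one common token
at the position $(1,\dots,1)$. The symmetries that fix $\mb v$ force
$\mb G\mb v=\mb B\mb v$ for some $\mb B\in\mc A$, and those that move $\mb v$ then
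give $\mb G=\mb B$. The full proof is in Appendix~\ref{app:proof}.
\end{proof}

\begin{corollary}[Invariant Manifold {\cite[Corollary~1]{musat26}}]
Population gradient descent that starts in $\mc S$ stays in $\mc S$.
\end{corollary}

\begin{proof}
Each step adds an element of the linear space $\mc S$.
\end{proof}

\subsection{Where the Savings Come From}
\label{sec:compare}

Our symmetries act on the inputs only. We never transform a hidden state or
differentiate a softmax, and one head is no easier than many. This replaces
Appendices A.3.2, A.3.4 and A.3.5 of \cite{musat26}, as well as the multi-head
extension. The single vector replaces the case analysis of Appendix A.3.6. In
particular, we never need to show that token--position blocks vanish, or that
positional blocks are block-diagonal with scaled rotations on the diagonal.

The conjugate swap is what makes a second look at the gradient unnecessary. For
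example, when $k=2$, multiplication by $\mathrm i$ on $\C^m$ commutes with every
other symmetry but does not belong to $\mc A$. It does not commute with
conjugation.

\section{The Role of Rare Tokens: Moments \emph{vs.}\ Symmetry}
\label{sec:rare}

As printed, Assumption~3 of \cite{musat26} prescribes only the mean and second
moment of the rare embeddings. The accompanying proof applies $\mb Q_\pi$ to all
token embeddings, rare ones included, and uses that the data distribution is
unchanged (Appendices A.3.3 and A.3.5 there). We have written this invariance into
Assumption~\ref{asm:rare}. It cannot simply be omitted.

\begin{proposition}
\label{prop:moments}
Suppose that Assumption~\ref{asm:rare} is weakened to its two moment conditions.
Then the conclusion of Theorem~\ref{thm:main} can fail, for any $L$, any $H$ and
any number $|\mc V^r|\ge1$ of rare tokens.
\end{proposition}

\begin{proof}[Proof sketch]
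We place rare embeddings on three axes, at different distances from the origin,
with probabilities that equalize the second moments. A saturated softmax responds
to the distances, and so distinguishes two axes that every matrix in $\spn\mc T$
treats alike. The computation is in Appendix~\ref{app:moments}.
\end{proof}

\section{Conclusion and Future Work}

We have derived gradient confinement from the chain rule and the value of a matrix
on one vector. We close with two directions.

\paragraph{Other Attention Rules and Losses.}
The proof uses nothing about $\sigma$ except that it is a differentiable function
of the scores. The loss may likewise be any differentiable function of the logits
that treats the non-target tokens alike. Linear attention and the squared loss
thus have the same invariant manifold whenever the expected gradient exists, and
their dynamics could be compared in common coordinates.

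\paragraph{Learnable Value Maps.}
Like Theorem~1 of \cite{musat26}, our result keeps the output--value maps fixed.
Our proof uses them only through the orthogonality relation \eqref{eq:orth}, which
is a natural place to begin an extension to learned maps.

\appendix

\section{Assumptions and Proof of the Main Theorem}

\subsection{The six assumptions}
\label{app:assumptions}

The numbering is that of \cite[Appendix~A.1]{musat26}. The token sequence, the
offsets and the rare embeddings are sampled independently of one another.

\begin{assumption}[Interchangeable pairs]
\label{asm:tokens}
The joint law of the input tokens and the target is invariant under each
permutation of $\mc V$ that fixes the rare tokens and takes pairs to pairs.
\end{assumption}

\begin{assumption}[Uniform offsets]
\label{asm:offsets}
The offsets $\phi_{j,b}$ are independent and uniform modulo $2\pi$.
\end{assumption}

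\begin{assumption}[Lexinvariant rare tokens]
\label{asm:rare}
The rare embeddings are i.i.d., with the mean and second moment of a uniformly
chosen common embedding. Their law is invariant under relabelings.
\end{assumption}

Resampling follows \cite{huang}. We use the moments only to conclude that rare
embeddings lie in $\U^{(t)}$ almost surely. The last sentence is the condition
discussed in Section~\ref{sec:rare}. It holds, for instance, for the Gaussian law
with these moments.

\begin{assumption}[Centered embeddings]
\label{asm:embeddings}
For some $\lambda\ge0$, the common embeddings satisfy
$\langle\mb e_x,\mb e_y\rangle=\lambda(\delta_{xy}-1/|\mc V^c|)$. The $2m$ sine
and cosine directions are orthonormal, and orthogonal to $\U^{(t)}$.
\end{assumption}

These are the inner products of orthogonal vectors of equal norm after their mean
is subtracted. They imply that $\sum_{x\in\mc V^c}\mb e_x=\mb 0$, and that $\mb C$
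and the relabelings are well-defined isometries of $\U^{(t)}$. In \cite{musat26},
orthogonality and a zero sum are listed together, and centering is explained as
mean subtraction. Taken simultaneously, the two conditions force every embedding
to vanish. That literal reading is the case $\lambda=0$, where the invariance in
Assumption~\ref{asm:rare} is automatic, so it is covered too.

\begin{assumption}[Merged keys and queries]
\label{asm:merged}
Gradients are taken with respect to the merged matrices $\mb W^{(\ell,h)}$ and the
output matrix $\bar{\mb W}$.
\end{assumption}

\begin{assumption}[Orthogonal value maps]
\label{asm:values}
Put $\U^{(0)}=\U$ and $\U^{(\ell)}=\sum_{h=0}^H\mb V^{(\ell,h)}\U^{(\ell-1)}$. For
$h,h'\in[H]$ and $\mb u\in\U^{(\ell-1)}$, we have
$\mb V^{(\ell,h)}\mb u\perp\U^{(\ell-1)}$ and
$\mb V^{(\ell,h)\top}\mb V^{(\ell,h')}\mb u=\delta_{hh'}\mb u$.
\end{assumption}

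This is the disentangled residual stream of \cite{friedman,nichani}. It gives
$\langle\mb V^{(\ell,h)}\mb u,\mb V^{(\ell,h')}\mb w\rangle
=\delta_{hh'}\langle\mb u,\mb w\rangle$ on $\U^{(\ell-1)}$ for all
$0\le h,h'\le H$. Removing one layer at a time, we get, for paths of equal length,
\begin{equation}
\label{eq:orth}
\langle\mb V_\alpha\mb u,\mb V_\beta\mb w\rangle
=\delta_{\alpha\beta}\langle\mb u,\mb w\rangle
\qquad(\mb u,\mb w\in\U).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

There are three steps. \emph{First}, we check that the symmetries preserve the
data. \emph{Second}, we show that a matrix commuting with them lies in $\mc A$.
\emph{Third}, we write the expected gradient in terms of such matrices.

\subsubsection{Symmetries of the Data}

\begin{lemma}
\label{lem:sym}
Every symmetry $\mb Q$ commutes with every matrix in $\mc A$, and
$(\mb Q\mb X,\mb Q\mb Y)$ has the same law as $(\mb X,\mb Y)$.
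\end{lemma}

\begin{proof}
Relabelings commute with $\mb C$ because they take pairs to pairs. Rotations
commute with $\mb M$ because both are diagonal, and swaps do by their conditions
on $\zeta_j,\zeta_l$. The other commutations are immediate from
$\U^{(t)}\perp\U^{(p)}$.

Applying $\mb Q_\pi$ amounts to applying $\pi$ to the tokens listed in $\mb X$ and
$\mb Y$, and $\mb Q_\pi$ to each rare embedding. By \eqref{eq:pos}, a rotation
adds constants to the offsets, and a swap exchanges $\phi_{j,b}$ with $\phi_{l,b}$
for all $b$, negating them in the conjugate case. These operations preserve the
law by Assumptions~\ref{asm:tokens}--\ref{asm:rare}.
\end{proof}

\subsubsection{A Single Vector}

\begin{lemma}
\label{lem:vector}
If $\mb G\in\R^{d\times d}$ has its rows and columns in $\U$ and commutes with
every symmetry, then $\mb G\in\mc A$.
\end{lemma}

\begin{proof}
Fix a common token $a$, let $\mb 1=(1,\dots,1)\in\C^m$, and write
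\[
\mb v=\mb e_a+\mb 1,\qquad
\mb G\mb v=\sum_{x\in\mc V^c}c_x\mb e_x+\mb g,\qquad \mb g\in\C^m .
\]
Any symmetry that fixes $\mb v$ also fixes $\mb G\mb v$.

The relabelings that fix $a$ also fix $a'$, and are transitive on the other common
tokens. Averaging over them, we may take $c_x$ constant on those tokens. Since
$\sum_x\mb e_x=\mb 0$, we may subtract this constant from every $c_x$. Thus
$\mb G\mb v=c_a\mb e_a+c_{a'}\mb e_{a'}+\mb g$.

Every swap fixes $\mb v$. Hence $g_j=g_l$ when $\zeta_j=\zeta_l$, and
$g_j=\bar g_l$ when $\zeta_j=\bar\zeta_l$. The conditions $f(\zeta_j)=g_j$ and
$f(\bar\zeta_j)=\bar g_j$, for $j\in[m]$, are therefore consistent. Their nodes
are $k$-th roots of unity, so their Lagrange interpolant $f$ has degree below $k$.
Conjugating its coefficients gives another interpolant of the same degree, so they
are real. With $\mb M^0=\mb I^{(p)}$, we obtain
\[
\mb G\mb v=\mb B\mb v,\qquad\text{where}\quad
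\mb B=c_a\mb I^{(t)}+c_{a'}\mb C+f(\mb M)\in\mc A .
\]

Since $\mb G-\mb B$ commutes with every symmetry, its kernel is closed under
relabelings and rotations. The kernel contains $\mb v$, so it contains
$\mb e_x\pm\mb p$ for every $x\in\mc V^c$ and every $\mb p\in\C^m$ with all
$|p_j|=1$. These vectors span $\U$, and so $\mb G=\mb B$.
\end{proof}

\subsubsection{The Chain Rule}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\mb A^{(\ell,0)}=\mb I$ and
$\mb A_\alpha=\mb A^{(1,h_1)}\cdots\mb A^{(\ell,h_\ell)}$. For arbitrary weights,
unrolling \eqref{eq:model} gives
$\mb H^{(\ell)}=\sum_{|\alpha|=\ell}\mb V_\alpha\mb X\mb A_\alpha$. With indices
ranging as in \eqref{eq:imir}, define the \emph{tables}
\[
\mb Z^{(\ell,h)}_{\alpha\beta}
=\mb X^\top\mb V_\alpha^\top\mb W^{(\ell,h)}\mb V_\beta\mb X,
\qquad
\bar{\mb Z}_\beta=\mb Y^\top\bar{\mb W}\mb V_\beta\mb X .
\]
Then $\mb A^{(\ell,h)}
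=\sigma\big(\sum_{\alpha,\beta}\mb A_\alpha^\top
\mb Z^{(\ell,h)}_{\alpha\beta}\mb A_\beta\big)$, and the logits are the last
column of $\sum_\beta\bar{\mb Z}_\beta\mb A_\beta$. By induction on $\ell$, the
loss is a fixed smooth function of the tables alone. Let
$\mb K^{(\ell,h)}_{\alpha\beta}$ and $\bar{\mb K}_\beta$ be its gradients with
respect to the individual tables; they too are functions of the tables alone. The
chain rule gives
\begin{equation}
\label{eq:chain}
\nabla_{\mb W^{(\ell,h)}}\mc L
=\sum_{\alpha,\beta}\mb V_\alpha
\big(\mb X\mb K^{(\ell,h)}_{\alpha\beta}\mb X^\top\big)\mb V_\beta^\top,
\qquad
\nabla_{\bar{\mb W}}\mc L
=\sum_\beta\big(\mb Y\bar{\mb K}_\beta\mb X^\top\big)\mb V_\beta^\top .
\end{equation}

Now let $\mb W\in\mc S$. By \eqref{eq:imir} and \eqref{eq:orth}, the tables equal
$\mb X^\top\mb B^{(\ell,h)}_{\alpha\beta}\mb X$ and
$\mb Y^\top\bar{\mb B}_\beta\mb X$. By Lemma~\ref{lem:sym}, replacing
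$(\mb X,\mb Y)$ with $(\mb Q\mb X,\mb Q\mb Y)$ for a symmetry $\mb Q$ changes no
table, hence no $\mb K$ or $\bar{\mb K}$, and preserves the law. So the
expectation $\mb G$ of any parenthesized factor in \eqref{eq:chain}
satisfies\footnote{The theorem presupposes that the gradient is integrable. By
\eqref{eq:orth}, each factor is a fixed linear function of the gradient, so it is
integrable too.}
\[
\mb G=\mb Q\mb G\mb Q^\top .
\]
The columns of $\mb X$ and $\mb Y$ lie in $\U$, so Lemma~\ref{lem:vector} gives
$\mb G\in\mc A$. For the output factors, $\mb Y=\mb I^{(t)}\mb Y$ gives in
addition $\mb G\in\mb I^{(t)}\mc A=\spn\mc T$. The expectation of
\eqref{eq:chain} therefore has the form \eqref{eq:imir}.
\end{proof}

\section{Proof of Proposition~\ref{prop:moments}}
\label{app:moments}

This appendix is not needed for Theorem~\ref{thm:main}.

\begin{proof}
Identify $\U^{(t)}$ with $\R^3$, with standard basis $\mb u_1,\mb u_2,\mb u_3$.
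Take two pairs of common tokens, with embeddings
\[
\{(1,1,1),\,(1,-1,-1)\}\qquad\text{and}\qquad\{(-1,1,-1),\,(-1,-1,1)\}.
\]
They satisfy Assumption~\ref{asm:embeddings} with $\lambda=4$, and their second
moment is the identity. Here $\mb C=\diag(1,-1,-1)$, so every
$\mb G\in\spn\mc T$ has $G_{22}=G_{33}$. Let $s_1,s_2,s_3$ be
$\sqrt2,\sqrt3,\sqrt6$, and let a rare embedding take each value
$\pm s_i\mb u_i$ with probability $1/(2s_i^2)$. This law also has mean zero and
identity second moment.

Consider the task $[r]\to r$ with $r$ a uniformly random rare token, which
satisfies Assumption~\ref{asm:tokens}. Take the point of $\mc S$ with all
$\mb W^{(\ell,h)}=\mb 0$ and $\bar{\mb W}=-\tau\mb I^{(t)}$. By \eqref{eq:orth} we
have $\mb I^{(t)}\mb H^{(L)}=\mb e_r$, so token $x$ has logit
$-\tau\langle\mb e_x,\mb e_r\rangle$. Let $\hat{\mb e}$ be the mean embedding under
the softmax of these logits, and put
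\[
\mb G=\E[\nabla_{\bar{\mb W}}\mc L]\,\mb I^{(t)}
=\E\big[(\hat{\mb e}-\mb e_r)\mb e_r^\top\big].
\]
If the expected gradient were in $\mc S$, then \eqref{eq:imir} and \eqref{eq:orth}
would give $\mb G\in\spn\mc T$.

As $\tau\to\infty$, the inner product $\langle\hat{\mb e},\mb e_r\rangle$ tends to
$\min_{x\in\mc V}\langle\mb e_x,\mb e_r\rangle$. Given $\mb e_r=\pm s_i\mb u_i$,
this minimum is $-s_i^2$ if another rare token has embedding $-\mb e_r$, and $-s_i$
otherwise. The second case has probability
$q_i=(1-1/(2s_i^2))^{|\mc V^r|-1}$. All expectations here are finite sums, so
\[
G_{ii}\;\longrightarrow\;
\frac{-(1-q_i)s_i^2-q_is_i-s_i^2}{s_i^2}
=-2+q_i\Big(1-\frac1{s_i}\Big).
\]
Since $0<q_2\le q_3$ and $1<s_2<s_3$, we have $G_{22}<G_{33}$ for all large
$\tau$. The expected gradient then lies outside $\mc S$.
\end{proof}

\end{document}
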